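# Learning to Coordinate under Weak Feedback: A Topological Classification of Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider players who must make compatible decisions in an unknown environment. Each player collects its own feedback, the loss is hidden, and the players cannot communicate. For every finite problem in which they have access to the same arms, we determine how the time needed to reach an $\varepsilon$-optimal joint decision depends on the error probability $\delta$.

The answer is governed by a single topological index $k$. For $1\le k<\infty$, the sample complexity is $\Theta(\delta^{-2/k})$. With adaptive stopping, the expected time is $\Theta(1/\delta)$ for $k=1$, $\Theta(\log^2(1/\delta))$ for $k=2$, and $\Theta(\log(1/\delta))$ for larger finite $k$. A fixed budget of $O(\log(1/\delta))$ rounds suffices exactly when $k=\infty$. Every index occurs with two players.

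We apply the classification to channel allocation with limited signaling. We also prove that the index is not computable. When the players have different arms, even the existence of a policy with sub-linear regret is undecidable.

**Keywords:** Weak Feedback, Partial Monitoring, Multi-Player Multi-Armed Bandits, Pure Exploration, Replicability, Undecidability

## 1 Multi-Player Decisions with Weak Feedback

In many systems, decisions are made separately but paid for jointly. Radios measure channels on their own and must then occupy different ones. Sensors inspect the same environment and must then take consistent actions. The players' estimates never agree exactly, and a small disagreement can produce a bad joint decision.

The thesis of Verma (2021) asks for necessary and sufficient conditions for learning under weak feedback, within a common framework. Its multi-player chapter studies the time needed to reach an $(\varepsilon,\delta)$-optimal allocation. The DLC algorithm given there needs $O(\log(1/\delta))$ rounds, because a leader announces the allocation through deliberate collisions. This is impossible when collisions, like other losses, go unobserved. Problems without collision sensing and problems with asymmetric players are both left open there.

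We study a framework that contains the unsupervised selection and multi-player problems of the thesis. Our contributions are as follows:

- In Section 3, we define the *coordination index* and state that it determines the sample complexity of every game in the framework. The bounds for finite index match up to constants.
- In Section 4, we give an algorithm that is simultaneously optimal in worst-case time and in expected time. Section 5 proves the lower bounds and classifies the regret.
- In Section 6, we show that collision-free channel allocation takes $\Theta(\delta^{-2})$ rounds. If the leader of $N$ players may broadcast $b\le\log_2N-1$ bits, it takes $\delta^{-\Theta(2^{-b})}$ rounds.
- In Section 7, we show that no algorithm computes the index, and that no algorithm decides learnability for asymmetric players.

### 1.1 Related Work

*Partial monitoring.* For one player and unrestricted outcomes, Bartók et al. (2014) divide finite games into four regret classes using decidable linear conditions. Section 7 rules out a decidable criterion for two players with polyhedral assumptions.

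*Bandits without communication.* Bubeck and Budzinski (2020) found a one-dimensional topological obstruction for two players and three arms, and handled it with random decision boundaries. Bubeck, Budzinski and Sellke (2021) extended the algorithm to any number of players and arms. Liu and Sellke (2022) used the obstruction to characterize gap-dependent regret. These are the closest works to ours. They concern one family of games, which has index one.

*Replicability.* Making two independent coin tests agree with probability $1-\delta$ requires order $\delta^{-2}$ samples (Impagliazzo et al., 2022). In expectation, order $\delta^{-1}$ suffices, up to logarithms (Hopkins et al., 2024). This is again index-one behavior. List replicability (Dixon et al., 2023; Chase et al., 2023; Blondal et al., 2025) uses higher-dimensional topology to determine which list sizes are feasible. To our knowledge, the rates $\delta^{-2/k}$ and $\log^2(1/\delta)$, and the completeness of the classification, are new.

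*Distributed computing.* Herlihy and Shavit (1999) characterize wait-free solvability topologically. Gafni and Koutsoupias (1999) and Herlihy and Rajsbaum (1997) prove it undecidable through loop contractibility, and we adapt their idea. Distributed control with changing states is also undecidable (Pnueli and Rosner, 1990). Our environments are IID and do not react to the players.

## 2 Problem Setting

There are $N$ players and a finite set $O$ of outcomes. The outcome distribution $\theta$ is unknown and lies in a known *polyhedron* $\Theta$, meaning a finite union of polytopes. Player $n$ has a finite decision set $A_n$. We write $A=\prod_nA_n$ and $M=\max_n|A_n|$.

A joint decision $a\in A$ has loss $\ell(a,o)$, with mean $\ell(a,\theta)$. Its gap is
$$\Delta_a(\theta)=\ell(a,\theta)-\min_{a'\in A}\ell(a',\theta).$$
There are $K$ arms, and arm $i$ has a known feedback function $\Phi_i$ on $O$. The players know their labels and agree on a policy beforehand. They may use private randomness and a shared random seed $\omega$.

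> **Interaction for player $n$.** In each round:
> 1. The player selects an arm $i$.
> 2. The environment draws $o\sim\theta$, independently across rounds and players.
> 3. The player observes only $\Phi_i(o)$.
>
> After $\tau_n$ rounds, the player stops and commits to $\hat a_n\in A_n$.

Fix $\varepsilon\ge0$ and put $\tau=\max_n\tau_n$. A policy is *$(\varepsilon,\delta)$-optimal* if, for every $\theta\in\Theta$, it stops almost surely and
$$\mathbb P_\theta\{\Delta_{\hat a}(\theta)>\varepsilon\}\le\delta .$$
We optimize three quantities over these policies:

- $T(\delta)$ is the smallest deterministic bound on $\tau$.
- $\bar T(\delta)$ is the infimum of $\sup_\theta\mathbb E_\theta[\tau]$.
- $T_0(\delta)$ is the smallest deterministic bound on $\tau$ without a shared seed.

A quantity is infinite if no suitable policy exists. Constants $c,C>0$ depend only on the game and $\varepsilon$, and may change between lines.

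**Example 1 (Channel allocation).** Take $O=\{0,1\}^K$, $\Phi_i(o)=o_i$ and $A_n=[K]$, with $\theta$ unrestricted. The reward, or negative loss, is the sum of $o_i$ over the arms chosen by exactly one player. We write $\mu_i$ for the mean of arm $i$.

**Example 2 (Unsupervised sequential selection).** An outcome consists of a hidden label and $K$ predictions. Arm $i$ reveals the first $i$ predictions. The strong dominance class and the closure of the weak dominance class are polyhedra.

## 3 Conditions for Learning an Optimal Allocation

Let $x(\theta)$ list the distributions of $\Phi_1(o),\dots,\Phi_K(o)$. The behavior of a policy depends on $\theta$ only through this linear image. Define
$$X=x(\Theta),\qquad B_a=\overline{\{x(\theta):\theta\in\Theta,\ \Delta_a(\theta)>\varepsilon\}}.$$
These sets are polyhedra. We say that $a$ is *forbidden* at $x$ if $x\in B_a$.

**Lemma 1.** *An $(\varepsilon,\delta)$-optimal policy satisfies $\mathbb P_x\{\hat a=a\}\le\delta$ for all $x\in B_a$. Conversely, a policy that stops almost surely and satisfies $\mathbb P_x\{x\in B_{\hat a}\}\le\delta$ for all $x\in X$ is $(\varepsilon,\delta)$-optimal.*

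*Proof.* The probability $\mathbb P_x\{\hat a=a,\tau\le t\}$ is a polynomial in $x$, so the bound $\delta$ passes to the closure. Now let $t\to\infty$. The converse follows from the definition of $B_a$. ∎

**Definition 1 (Selection).** A *selection* on $Y\subseteq X$ consists of continuous maps $g_n$ from $Y$ to the distributions on $A_n$, such that
$$\prod_{n=1}^N g_n(x)(a_n)=0\qquad\text{for all }a\in A\text{ and }x\in B_a\cap Y .$$

**Definition 2 (Coordination index).** The *index* $k$ is the least dimension of a polyhedron $Y\subseteq X$ that has no selection. If $X$ has a selection, then $k=\infty$.

We have $k=0$ exactly when some $x$ forbids every joint decision. In particular, $k\ge1$ if $\varepsilon>0$ and the mean losses are linear functions of $x$.

For one player, only $k=0$ and $k=\infty$ occur. Indeed, if $k\ne0$, we can take $g_1(x)(a)$ proportional to $\min\{1,\operatorname{dist}(x,B_a)\}$. The intermediate values arise because several players must randomize independently.

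We now state the main result.

**Theorem 1 (Classification).** *For every game and every fixed $\varepsilon\ge0$, the following hold as $\delta\to0$.*

| Index | $T_0(\delta)$ | $T(\delta)$ | $\bar T(\delta)$ |
|---|---|---|---|
| $k=0$ | $\infty$ | $\infty$ | $\infty$ |
| $k=1$ | $\infty$ | $\Theta(\delta^{-2})$ | $\Theta(\delta^{-1})$ |
| $k=2$ | $\infty$ | $\Theta(\delta^{-1})$ | $\Theta(\log^2(1/\delta))$ |
| $3\le k<\infty$ | $\infty$ | $\Theta(\delta^{-2/k})$ | $\Theta(\log(1/\delta))$ |
| $k=\infty$ | $O(\log(1/\delta))$ | $O(\log(1/\delta))$ | $O(\log(1/\delta))$ |

The exponent has a geometric explanation. Any joint decision rule must break down somewhere, and the breakdown can be confined to a randomly placed set of codimension $k$. After $t$ rounds, the players know $x$ to accuracy $t^{-1/2}$. The true $x$ lies that close to the bad set with probability of order $t^{-k/2}$.

Sections 4 and 5 prove the theorem. All missing proofs appear in Section 8.

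## 4 Algorithm: Random Skeleton Rounding (RSR)

Assume $k\ge1$. Put $d=\dim X$ and $\kappa=\min\{k,d+1\}$, so that $\kappa=k$ whenever $k$ is finite.

Triangulate a cube containing $X$ so that $X$ and all the $B_a$ are subcomplexes (see Rourke and Sanderson, 1972). The barycentric coordinates $\lambda_v(x)$ are Lipschitz on the cube. The *carrier* of $x$ is the closed simplex spanned by the vertices with $\lambda_v(x)>0$. If $x\in B_a$, its whole carrier lies in $B_a$.

The $(\kappa-1)$-skeleton of $X$ is the union of its simplices with at most $\kappa$ vertices. By Definition 2, it has a selection $g$. RSR moves each estimate to this skeleton by a random projection, in the spirit of Federer and Fleming (1960).

The seed consists of independent weights $\omega_v$, uniform on $[1,2]$. Put $y_v=\omega_v\lambda_v(x)$. Sort these values as $y_{(1)}\ge y_{(2)}\ge\cdots$, padding with zeros. Define the *margin*
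$$\eta(x)=y_{(1)}-y_{(\kappa+1)} .$$

If $\eta(x)>0$, let $r(x)$ be the point with barycentric coordinates proportional to $(y_v-y_{(\kappa+1)})_+$. It lies both in the skeleton and in the carrier of $x$. Let $f_n(x)$ be a most likely decision under $g_n(r(x))$. If $\eta(x)=0$, choose $f_n(x)$ arbitrarily.

> **RSR, for player $n$.** Input: an integer $J$ and a constant $\beta$.
>
> For $j=0,1,\dots,J$:
> 1. Sample the arms in round-robin order until each has $4^j$ observations.
> 2. Let $\hat x_j$ be a point of $X$ nearest to the empirical frequencies.
> 3. Set $\rho_j=\beta\,2^{-j}\sqrt{J-j}$.
> 4. If $\eta(\hat x_j)\ge\rho_j$, stop and commit to $f_n(\hat x_j)$.

Since $\rho_J=0$, every player stops by epoch $J$. Different players may stop in different epochs.

### 4.1 Analysis of RSR

The first lemma shows that estimation errors much smaller than the margin are harmless. The second shows that small margins are rare.

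**Lemma 2.** *There is $c_0>0$ such that the following holds for every seed. If $x,x_1,\dots,x_N\in X$ satisfy*
$$\|x_n-x\|<c_0\max\{\eta(x),\eta(x_n)\}\qquad\text{for all }n,$$
*then $(f_1(x_1),\dots,f_N(x_N))$ is not forbidden at $x$.*

**Lemma 3.** *If $k<\infty$, then $\mathbb P_\omega\{\eta(x)\le s\}\le Cs^k$ for all $x\in X$ and $s\ge0$. If $k=\infty$, then $\eta(x)\ge1/(d+1)$ always.*

**Proof of Theorem 1, upper bounds.** Fix $x$ and one player. Draw that player's samples for all epochs in advance, and put $D_j=\|\hat x_j-x\|$. The samples are independent of the seed. The error $D_j$ is at most twice the error of the empirical frequencies, so Hoeffding's inequality gives
$$\mathbb P\{2^jD_j\ge u\}\le Ce^{-cu^2}.\tag{1}$$

*Finite index.* If the player violates the hypothesis of Lemma 2 on stopping, then for some $j$ we have both $D_j\ge c_0\eta(x)$ and $D_j\ge c_0\rho_j$. Condition on the samples and apply Lemma 3. By Cauchy–Schwarz and (1), the probability of a violation is at most
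$$C\sum_{j=0}^J\mathbb E\big[D_j^k\,\mathbf 1\{D_j\ge c_0\rho_j\}\big]\le C\sum_{j=0}^J2^{-jk}e^{-c\beta^2(J-j)} .$$

Choose $\beta$ so that $e^{-c\beta^2}\le2^{-k-1}$. The sum is then at most $C2^{-Jk}$. After a union bound over players, Lemmas 1 and 2 show that $J=\lceil k^{-1}\log_2(C/\delta)\rceil$ makes RSR $(\varepsilon,\delta)$-optimal. Hence
$$\tau\le K4^J=O(\delta^{-2/k}).$$

A player continues beyond epoch $j$ only if $\eta(\hat x_j)<\rho_j$. Applying Lemma 3 at $\hat x_j$ gives
$$\mathbb E[\tau]\le C+C\sum_{j<J}4^j\min\big\{1,\ 2^{-jk}(J-j)^{k/2}\big\}.$$
This is $O(2^J)$ for $k=1$ and $O(J^2)$ for $k=2$. For $k\ge3$, bound $J-j$ by $J$ and split the sum at $4^j=J$. Both parts are geometric sums of size $O(J)$. These are the claimed bounds on $\bar T$.

*Infinite index.* Set every $\omega_v=1$, take $4^J$ samples per arm, and commit to $f_n(\hat x_J)$. No seed is needed. By Lemmas 2 and 3 and (1), the error probability is at most $C\exp(-c4^J)$. ∎

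## 5 Lower Bounds

We first treat players without a shared seed.

**Proposition 1.** *If $k<\infty$, every $(\varepsilon,\delta)$-optimal policy without a shared seed has $\delta>(2M)^{-N}$.*

*Proof.* Let $p_n(x)$ be the distribution of $\hat a_n$. Its coordinates are increasing limits of polynomials, hence lower semicontinuous. They sum to one, so they are continuous.

Normalize $(p_n(x)-1/(2M))_+$ to obtain a continuous distribution $g_n(x)$. Since $X$ has no selection, there are $a$ and $x\in B_a$ with $p_n(x)(a_n)>1/(2M)$ for all $n$. The players are independent, so Lemma 1 gives the claim. ∎

With a shared seed, we use the following trade-off between time and error. Its prior does not depend on $t$, which lets us add the costs from all time scales.

**Lemma 4.** *Let $k<\infty$. There are a prior $\nu$ on $X$ and constants $c_1,C_1>0$ such that, for every policy, every integer $t\ge1$ and every $L\in[1,t]$,*
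$$\mathbb P_\nu\{\tau>t\}+e^{C_1L}\,\mathbb P_\nu\{x\in B_{\hat a}\}\ \ge\ c_1(L/t)^{k/2}.\tag{2}$$

**Proof of Theorem 1, lower bounds.** Proposition 1 gives the column $T_0$. By Lemma 1, an $(\varepsilon,\delta)$-optimal policy has $\mathbb P_x\{x\in B_{\hat a}\}\le|A|\delta$ for every $x$. For $k=0$, this forces $\delta\ge1/|A|$.

Now let $1\le k<\infty$. If $\tau\le t$ always, then (2) with $L=1$ gives $\delta\ge ct^{-k/2}$. This proves the bound on $T(\delta)$.

For $\bar T$, we use $\mathbb E_\nu[\tau]\ge\sum_{t\ge1}\mathbb P_\nu\{\tau>t\}$. If $k=1$, take $L=1$. Then $\mathbb P_\nu\{\tau>t\}\ge c_1/(2\sqrt t)$ for all $t\le c\delta^{-2}$, and the sum is $\Omega(1/\delta)$.

If $k\ge2$, take $L=\log(1/\delta)/(2C_1)$. The error term in (2) is at most $|A|\sqrt\delta$. For small $\delta$, it follows that
$$\mathbb P_\nu\{\tau>t\}\ge\frac{c_1}{2}(L/t)^{k/2}\qquad\text{whenever }L\le t\le\delta^{-1/(2k)} .$$
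For $k=2$, summing over this range gives $\Omega(\log^2(1/\delta))$. For $k\ge3$, summing over $L\le t\le2L$ gives $\Omega(\log(1/\delta))$. ∎

### 5.1 Regret Analysis

Suppose that the players also make a decision in each of $H$ rounds. Let $\mathfrak R_H$ be the minimax expected number of rounds whose joint decision has gap above $\varepsilon$. This is a lenient regret in the sense of Merlis and Mannor (2021). It has the order of the ordinary regret when $\varepsilon>0$ and all positive gaps exceed $\varepsilon$.

When observations are costly, the players may skip them. Let $\mathfrak R'_H$ also count every round in which some player samples an arm.

**Corollary 1.** *The regrets have the following orders.*

| | $k=0$ | $k=1$ | $k=2$ | $3\le k<\infty$ | $k=\infty$ |
|---|---|---|---|---|---|
| $\mathfrak R_H$ | $\Theta(H)$ | $\Theta(\sqrt H)$ | $\Theta(\log H)$ | $\Theta(1)$ | $O(1)$ |
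| $\mathfrak R'_H$ | $\Theta(H)$ | $\Theta(\sqrt H)$ | $\Theta(\log^2H)$ | $\Theta(\log H)$ | $O(\log H)$ |

## 6 Allocation with Limited Information Exchange

Let player 1, the leader, broadcast one of $q$ messages after sampling ends. This is again a game of Section 2. The leader's decision is a pair $(a_1,j)$ with $j\in[q]$. Each other player chooses a table listing its response to every message.

Write $k_q$ for the index of this game, so that $k_1=k$.

**Theorem 2.**

1. *If $k\ge1$, then $k_q\ge q$. In particular, $k_q=\infty$ when $q>\dim X$.*
2. *Suppose two players face $q+1$ Bernoulli arms. They earn $\mu_i$ if both choose arm $i$, and zero if they differ. For $0<\varepsilon<1/(q+1)$, we have $k_q=q$.*
3. *In channel allocation with $2\le N<K$ and $0<\varepsilon<1/(N+1)$, we have $k_1=1$. Moreover, $q\le k_q\le2q$ whenever $2q\le N$.*

Part 2 shows that every exponent in Theorem 1 occurs with two players. By parts 1 and 3, channel allocation with a fixed budget of $O(\log(1/\delta))$ rounds requires more than $\log_2N-1$ broadcast bits, and $\lceil\log_2(K+1)\rceil$ bits suffice.

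The next result shows that DLC could not achieve its rate without collisions.

**Corollary 2.** *Take the parameters of part 3, with labeled players, a shared seed, independent arm rewards and collision sensing. Suppose that, with probability at least $1-\delta$, the players must avoid all collisions and hold an $\varepsilon$-optimal allocation at a fixed deadline. The optimal deadline is $\Theta(\delta^{-2})$.*

*Proof.* For the upper bound, run RSR with different round-robin offsets, and keep hopping until the deadline.

For the lower bound, simulate any policy by always reporting "no collision" and supplying a fresh sample. The real and simulated runs can be coupled to agree until the first collision. The simulation is therefore an $(\varepsilon,\delta)$-optimal policy of Section 2, and Theorem 1 applies with $k=1$. ∎

## 7 Undecidability of Learnability

For rational data, the condition $k\ge1$ is decidable, since it says that $\bigcap_aB_a=\emptyset$. The rate of learning is not.

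**Theorem 3.** *It is undecidable whether $k=\infty$ or $k\in\{1,2\}$. This holds for two players, three fully observed outcomes, unrestricted $\theta$, losses in $\{0,1/2,1\}$, and $\varepsilon=2/5$.*

Hence no algorithm distinguishes $T(\delta)=O(\log(1/\delta))$ from $T(\delta)=\Omega(1/\delta)$. Nor can an algorithm decide whether $T_0(\delta)$ is finite for all $\delta>0$, or whether $\mathfrak R_H$ is bounded.

Finally, let the players have different arms. We use the ordinary regret $\sum_{t\le H}\mathbb E_\theta[\Delta_{a_t}(\theta)]$, with free observations and a shared seed.

**Theorem 4.** *There is a fixed rational polyhedron $\Theta$ on twelve outcomes, with two players and one Bernoulli arm per player, for which the following is undecidable: given the decision sets and a $\{0,1\}$-valued loss, does some policy have regret $o(H)$? This holds whether the bound is required for each $\theta$ or uniformly over $\Theta$.*

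Thus no necessary and sufficient condition for learnability that covers asymmetric players can be checked by an algorithm.

## 8 Appendix

### Missing proofs from Section 4

**Proof of Lemma 2.** Put $w(x)=((y_v-y_{(\kappa+1)})_+)_v$. Both $w$ and $\eta$ are Lipschitz in $x$, uniformly in the seed. Also, $\|w(x)\|_1\ge\eta(x)$.

For small $c_0$, the hypothesis implies that both $\eta(x)$ and $\eta(x_n)$ are at least half of their maximum, which is positive. Normalizing $w$ then gives $\|r(x_n)-r(x)\|\le Cc_0$.

The maps $g_n$ are uniformly continuous. We can therefore choose $c_0$ so that
$$\|g_n(r(x_n))-g_n(r(x))\|_\infty<1/M .$$
The decision $a_n=f_n(x_n)$ has probability at least $1/M$ under $g_n(r(x_n))$, so it has positive probability under $g_n(r(x))$. This holds for all $n$, and hence $r(x)\notin B_a$. Since $r(x)$ lies in the carrier of $x$, we conclude that $x\notin B_a$. ∎

**Proof of Lemma 3.** At most $d+1$ coordinates of $\lambda(x)$ are positive, so $y_{(1)}\ge1/(d+1)$. If $k=\infty$, then $y_{(\kappa+1)}=0$, which proves the claim.

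Let $k<\infty$. By enlarging $C$, we may assume $s\le1/(2d+2)$. If $\eta(x)\le s$, then some $k+1$ vertices have values $y_v\ge1/(2d+2)$ within $s$ of each other. Each of them has $\lambda_v(x)\ge1/(4d+4)$.

At most $2^{d+1}$ vertex sets satisfy this last condition. For each set, the $y_v$ are independent with densities at most $4d+4$. Conditioning on one of them bounds the probability by $(2s(4d+4))^k$. A union bound finishes the proof. ∎

### Missing proofs from Section 5

**Proof of Lemma 4.** Let $Y\subseteq X$ be a $k$-dimensional polyhedron with no selection. Triangulate it so that every $B_a\cap Y$ is a subcomplex.

*Step 1: The prior.* Feedback probabilities may vanish on faces of $Y$. To handle this, we use the coordinates
$$u_v(z)=\frac{\sqrt{\lambda_v(z)}}{\sum_{v'}\sqrt{\lambda_{v'}(z)}},\qquad\text{so that}\qquad\sqrt{\lambda_v(z)}=\frac{u_v(z)}{\|u(z)\|_2}.$$
To draw from $\nu$, choose a simplex uniformly among the simplices of all dimensions. Then choose $u$ uniformly among the probability vectors on its vertices.

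Put $s=\sqrt{L/t}\le1$. For $x\in Y$ with carrier $\sigma$, define
$$U(x)=\{z\in\sigma:\|u(z)-u(x)\|_\infty<s\}.$$
For fixed $z$, the set $\{x:z\in U(x)\}$ is open in $Y$. Indeed, the condition $z\in\sigma$ says that $\lambda_v(x)>0$ whenever $\lambda_v(z)>0$.

Let $V(x)$ consist of the points $z'$ with
$$u(z')=(1-s)u(x)+sw,$$
where $w$ is a probability vector on the vertices of $\sigma$ with all entries at least $1/(2\dim\sigma+2)$. Then $V(x)\subseteq U(x)$. Its relative volume in the $u$ coordinates is $(s/2)^{\dim\sigma}$, so
$$\nu(V(x))\ge cs^k.\tag{3}$$

*Step 2: A divergence bound.* Take $z\in U(x)$ and $z'\in V(x)$, with coordinates $u,\lambda$ and $u',\lambda'$. At each vertex of $\sigma$ we have $|u_v-u'_v|\le2s$ and $u'_v\ge s/(2k+2)$. Hence $u_v\le(4k+5)u'_v$.

Both Euclidean norms $\|u\|_2$ and $\|u'\|_2$ lie in $[(k+1)^{-1/2},1]$. Therefore $\sqrt{\lambda_v}\le C\sqrt{\lambda'_v}$ and $|\sqrt{\lambda_v}-\sqrt{\lambda'_v}|\le Cs$. It follows that
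$$\mathrm{KL}(\lambda\,\|\,\lambda')\le\sum_{v\in\sigma}\frac{(\lambda_v-\lambda'_v)^2}{\lambda'_v}\le Cs^2 .$$

Since $z=\sum_v\lambda_vv$, an observation under $z$ can be generated by drawing $v\sim\lambda$ and then observing under $v$. By data processing, the same bound holds for the feedback of every arm. By the chain rule, one player's first $t$ rounds have divergence at most
$$Cts^2=CL.\tag{4}$$

*Step 3: A fixed seed.* Fix $\omega$, so that the players are independent. Call $z\in Y$ *quick* if $\mathbb P^\omega_z\{\tau>t\}\le1/2$. For each quick $z$, choose decisions $h_n(z)$ with
$$\mathbb P^\omega_z\{\tau_n\le t,\ \hat a_n=h_n(z)\}\ge1/(2M).$$

*Case I: Some $U(x)$ contains no quick point.* Then (3) gives $\mathbb P^\omega_\nu\{\tau>t\}\ge cs^k/2$.

*Case II: Every $U(x)$ contains a quick point.* The open sets $\{x:z\in U(x)\}$, indexed by quick $z$, cover $Y$. Take a partition of unity $(\psi_z)$ subordinate to a finite subcover, and set
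$$g_n(x)(a_n)=\sum_z\psi_z(x)\,\mathbf 1\{h_n(z)=a_n\}.$$
These maps are continuous but cannot form a selection. So there are $a\in A$, $x\in B_a\cap Y$ and quick points $z_1,\dots,z_N\in U(x)$ with $a_n=h_n(z_n)$.

Every $z'\in V(x)$ lies in the carrier of $x$, so $a$ is forbidden at $z'$. Apply (4) to the pair $z_n,z'$, together with the standard inequality
$$\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2 .$$
This gives
$$\mathbb P^\omega_{z'}\{\tau_n\le t,\ \hat a_n=a_n\}\ge\exp\big(-2M(CL+\log2)\big).$$
Multiplying over the players and using $L\ge1$, we obtain $\mathbb P^\omega_{z'}\{\hat a=a\}\ge e^{-C_1L}$. By (3),
$$\mathbb P^\omega_\nu\{x\in B_{\hat a}\}\ge cs^ke^{-C_1L}.$$

In both cases, (2) holds conditionally on $\omega$. Averaging over $\omega$ completes the proof. ∎

**Proof of Corollary 1.** We start with $\mathfrak R_H$ and finite $k\ge1$. In round $t$, apply RSR to the available samples with the largest feasible $J$. The error probability is $O(t^{-k/2})$, and summing gives the upper bounds. For $k=\infty$ the errors decay exponentially. For $k=0$ the upper bound is trivial.

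For the lower bounds, apply Lemma 4 with $L=1$ to the decision of each round and sum over rounds. There are then $a$ and $x\in B_a$ with
$$\sum_{t\le H}\mathbb P_x\{a_t=a\}\ge c\sum_{t\le H}t^{-k/2}.$$
The left side is continuous in $x$. So half of this bound holds at some $\theta$ with $\Delta_a(\theta)>\varepsilon$.

For $\mathfrak R'_H$, the case $k=0$ follows from the above. Otherwise, sampling and then committing costs at most $\mathbb E[\tau]+\delta H$. Take $\delta=H^{-1/2}$ for $k=1$, and $\delta=1/H$ for $k\ge2$.

Conversely, consider a policy of worst-case cost $R$. Add a uniformly random round to the seed, and let each player output its decision for that round. The result is $(\varepsilon,R/H)$-optimal and has $\mathbb E[\tau]\le R$. Thus $R\ge\bar T(R/H)$, and Theorem 1 gives the lower bounds. ∎

### Missing proofs from Section 6

We use one consequence of the Knaster–Kuratowski–Mazurkiewicz lemma.

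**Fact 1.** *Let $h$ be a continuous self-map of a probability simplex with $h_i(z)=0$ whenever $z_i=0$. Then $h(z)$ is uniform for some $z$.*

To obtain it, apply that lemma to the closed sets $\{z:h_i(z)=\max_jh_j(z)\}$.

**Proof of Theorem 2.** *Part 1.* We use the coloring of a cover by dimension, a classical device (Ostrand, 1965). Let $Y\subseteq X$ be a polyhedron of dimension at most $q-1$, triangulated so that the sets $B_a\cap Y$ are subcomplexes.

Since $k\ge1$, each vertex $v$ has a joint decision $a^v$ that is not forbidden at $v$. It is then not forbidden at any $x$ with $\lambda_v(x)>0$.

Sort the barycentric coordinates, padding with zeros, and put $\gamma_j=\lambda_{(j)}-\lambda_{(j+1)}$ for $j\in[q]$. These gaps are continuous and sum to $\lambda_{(1)}\ge1/q$. So some $\gamma_j\ge1/q^2$.

Where $\gamma_j>0$, the set of vertices with the $j$ largest coordinates is locally constant. Let $v_j$ be its first member in a fixed order. Define the players' distributions as follows:

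- The leader chooses $(a_1^{v_j},j)$ with probability proportional to $(\gamma_j-1/(2q^2))_+$.
- Player $n\ge2$ fills its table independently over $j$. Entry $j$ is $a_n^{v_j}$ with probability $\min\{1,2q^2\gamma_j\}$, and a fixed default otherwise.

These distributions are continuous. Whenever message $j$ has positive probability, every follower answers it with $a_n^{v_j}$. The realized decision $a^{v_j}$ is not forbidden, so this is a selection on $Y$.

*Part 2.* Let $Y$ be the $q$-dimensional simplex of mean vectors summing to one. The optimal reward there is at least $1/(q+1)$, so every decision with zero reward is forbidden.

Suppose that $Y$ has a selection. The distribution of the leader's arm satisfies the hypothesis of Fact 1. At some point, therefore, the leader uses all $q+1$ arms, and two of them share a message. Any table of the follower disagrees with one of these two, which is a contradiction. Hence $k_q\le q$, and part 1 gives equality.

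*Part 3.* We have $k_1\ge1$ because $\varepsilon>0$. For $k_1\le1$, we use the loop of Bubeck and Budzinski (2020), argued as in Liu and Sellke (2022).

Let $(\mu_1,\mu_2,\mu_3)$ run along the boundary of the triangle with corners $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$. Give $N-2$ further arms mean one, and the rest mean zero. On each side, $N-1$ arms have mean one throughout. If one of them is not occupied by exactly one player, the reward is at most $N-1$, while the optimum is at least $N-1/2$. Such allocations are forbidden.

Suppose that the loop has a selection. Its support at each point is a product set, so it is connected by changes of one player's decision. No such change can alter the occupant of one of these $N-1$ arms. By continuity, their occupants are constant along the side.

Thus each of the arms 1, 2 and 3 has a fixed occupant on its own side. These three players are distinct, since any two sides meet. The other $N-2$ arms of mean one have fixed occupants around the whole loop. This requires $N+1$ players, a contradiction.

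It remains to show $k_q\le2q$ when $2q\le N$. Let $z$ range over the probability vectors on $\{1,\dots,2q+1\}$, extended by zeros. Set $\mu_i=1-z_i$ for $i\le N+1$, and $\mu_i=0$ otherwise. The optimal reward is $N-1+\max_iz_i>N-1+\varepsilon$.

An allocation that is not forbidden must therefore occupy $N$ distinct arms among the first $N+1$. It must also leave vacant an arm with $z_i>0$. If a selection existed, Fact 1 would give a point at which $2q+1$ different arms are vacant with positive probability.

For a fixed message, however, the possible allocations form a product $W_1\times\dots\times W_N$. Since there are no collisions, the $W_n$ are disjoint subsets of $[N+1]$. The product thus has at most two elements. The $q$ messages allow at most $2q$ vacant arms, a contradiction. ∎

### Missing proofs from Section 7

**Proof of Theorem 3.** The word problem for finitely presented groups is undecidable (Novikov, 1955; Boone, 1959). Hence it is undecidable whether an edge loop $\Gamma$ in a finite two-dimensional simplicial complex $\Sigma$ is contractible.

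By attaching an annulus and subdividing, we may assume that $\Gamma$ is a simple cycle with at least six edges. We may also assume that every face of $\Sigma$ with all its vertices on $\Gamma$ belongs to $\Gamma$. Split $\Gamma$ into consecutive closed arcs $P_1,P_2,P_3$, each with at least two edges.

*The game.* The outcomes are $1,2,3$, and a single arm reveals the outcome. So $X=\Theta$ is a triangle. Player 1 chooses a vertex $v$ of $\Sigma$, and player 2 chooses a face $F$. The loss is
$$\ell((v,F),o)=\begin{cases}1,&v\notin F,\\ 0,&v\in F\text{ and }v\in P_o,\\ 1/2,&\text{otherwise.}\end{cases}$$

The optimal mean loss is $\frac12\min_o\theta_o$, so pairs with $v\notin F$ are always forbidden. A pair with $v\in F$ has gap $(1-w_v(\theta))/2$, where
$$w_v(\theta)=\min_o\theta_o+\sum_{o:\,v\in P_o}\theta_o .$$
It is forbidden if $w_v(\theta)<1/5$, and it is not forbidden if $w_v(\theta)>1/5$.

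We have $k\ge1$ and $\dim X=2$. It therefore suffices to show that $X$ has a selection exactly when $\Gamma$ is contractible. Let $h_0:\partial X\to\Gamma$ be a homeomorphism taking $\{\theta\in\partial X:\theta_o\ge1/2\}$ onto $P_o$.

*A selection gives a contraction.* The support of $g_1(\theta)$ lies in every face used by $g_2(\theta)$. Read as barycentric coordinates, $g_1$ is thus a continuous map $X\to\Sigma$.

By the condition on $w_v$, it maps corner $o$ into $P_o$, and the side joining corners $o,o'$ into $P_o\cup P_{o'}$. The map $h_0$ does the same. These sets are contractible, so the two boundary maps are homotopic by the carrier lemma (Björner, 1995). Since $g_1$ is defined on the whole triangle, $\Gamma$ is contractible.

*A contraction gives a selection.* Put $m=\min_o\theta_o$. For $m\le1/4$, write $\theta=(1-3m)b+m(1,1,1)$ with $b\in\partial X$, and set $h(\theta)=h_0(b)$. Note that $b_o\ge1/2$ implies $\theta_o\ge3/8$. Use the contraction to extend $h$ over the inner triangle $\{m\ge1/4\}$.

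In both regions, every vertex with positive barycentric coordinate $h_v(\theta)$ has $w_v(\theta)>1/5$. Define
$$g_1(\theta)(v)\propto\Big(h_v(\theta)-\tfrac14\Big)_+,\qquad g_2(\theta)(F)\propto\Big(\sum_{v\in F}h_v(\theta)-\tfrac34\Big)_+ .$$
Both normalizing sums are positive, because $h(\theta)$ lies in a face with at most three vertices. If $v$ and $F$ both have positive probability, then $v\in F$, since otherwise the coordinates would sum to more than one. So $g$ is a selection. ∎

**Proof of Theorem 4.** We reduce from the problem of whether a finite set $W$ of Wang tiles can tile the plane. This is undecidable (Berger, 1966). We may assume that some pair of tiles fits horizontally and some pair fits vertically.

*The game.* An outcome is $(o_1,o_2,m)\in\{0,1\}^2\times\{1,2,3\}$, and player $n$ observes only $o_n$. The class $\Theta$ consists of the distributions under which $m$ is constant and the means $p_n=\mathbb E[o_n]$ satisfy
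$$p_1,p_2\in[1/6,5/6],\qquad p_2\in\{mp_1,\ mp_1/5\}.$$
This is a finite union of rational polytopes. Define the angle $\phi(p)=\log_5(6p)\bmod1$, so that $\phi(p_2)=\phi(p_1)+\log_5m\bmod1$.

Each player chooses a tile. The loss is zero in the following cases and one otherwise:

- $m=1$ and the tiles are equal;
- $m=2$ and the second tile fits to the right of the first;
- $m=3$ and the second tile fits above the first.

The optimal loss is always zero. Put $\phi_{ij}=i\log_52+j\log_53\bmod1$. By unique factorization, these angles are distinct.

*No tiling gives linear regret.* By compactness, some $S\times S$ square cannot be tiled. For each cell $(i,j)$, let $p_{ij}\in[1/6,5/6)$ have angle $\phi_{ij}$.

Fix a policy and a round. Using one common seed, run each player on independent samples from each $p_{ij}$. Call the resulting tiles $U_{ij}$ and $V_{ij}$. Within the square, each of the pairs
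$$(U_{ij},V_{ij}),\qquad(U_{ij},V_{i+1,j}),\qquad(U_{ij},V_{i,j+1})$$
has the distribution of the joint decision on an instance in $\Theta$, with $m=1,2,3$ respectively.

If all these pairs had zero loss, $U$ would tile the square. So the expected losses on at most $3S^2$ fixed instances sum to at least one in every round. On one of these instances, the regret is not $o(H)$.

*A tiling gives sub-linear regret.* We combine a Rokhlin-type tower with correlated sampling (Kleinberg and Tardos, 2002). Fix $S$. Choose $\zeta_S>0$ so that the arcs $I_{ij}=\phi_{ij}+[0,\zeta_S)$, for $0\le i,j<S$, are disjoint. Let $Q$ be their union.

The seed is a sequence of independent uniform angles $s_1,s_2,\dots$. Player $n$ clips its empirical mean to $[1/6,5/6]$ and computes the corresponding angle $\hat\phi_n$. It finds the first $s_r$ with $\hat\phi_n-s_r\in Q$. If this point lies in $I_{ij}$, it plays the tile at position $(i,j)$ of a fixed tiling.

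In round $t$, we have $\hat\phi_2-\hat\phi_1=\log_5m+e\bmod1$, where $\mathbb E|e|\le C/\sqrt t$. Condition on the samples. Each set $E_n=\{s:\hat\phi_n-s\in Q\}$ has measure $S^2\zeta_S$.

Let $G\subseteq E_1\cap E_2$ be the set of shifts for which the two positions differ by $(0,0)$, $(1,0)$ or $(0,1)$, according as $m=1$, $2$ or $3$. Its measure satisfies $|G|\ge S(S-1)(\zeta_S-|e|)$.

The first $s_r$ in $E_1\cup E_2$ is uniform on that union, and the loss is zero if it lies in $G$. The conditional expected loss is therefore at most
$$\frac{2(S^2\zeta_S-|G|)}{S^2\zeta_S}\le\frac2S+\frac{2|e|}{\zeta_S}.$$
Let $S=S_t$ tend to infinity slowly enough that $\zeta_{S_t}\sqrt t\to\infty$. The expected loss then tends to zero uniformly over $\Theta$, so the regret is uniformly $o(H)$. ∎

## 9 Summary and Future Directions

For players with the same arms and independent feedback, the coordination index determines the cost of high confidence and the order of the lenient regret. The index is not computable. For players with different arms, learnability itself is undecidable.

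Some questions remain open:

1. Our constants depend on the game and on $\varepsilon$. The joint dependence on $\varepsilon$ and $\delta$ is not determined here.
2. For channel allocation with $2\le q\le N/2$ messages, we locate the index only between $q$ and $2q$.
3. The lower bounds use independence across players. Correlated feedback may allow other rates.
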